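# From Admissible Potentials to Oracle Complexity: Polynomial Lower Bounds in Constant Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kale, Lee, De Sa, Sekhari and Sridharan (2022) showed that if a non-convex loss has a smooth admissible potential, then Gradient Descent (GD) minimizes it at the convex rates: $O(\varepsilon^{-2})$ steps for Lipschitz losses and $O(\varepsilon^{-1})$ steps for smooth losses. For convex losses in any fixed dimension, cutting planes improve both bounds to $O(\log(1/\varepsilon))$. We show that admissible potentials allow no such improvement. For every $\gamma>0$, with the dimension and the smoothness of the potential bounded by constants, every randomized algorithm needs $\varepsilon^{-1/2+\gamma}$ queries for Lipschitz losses and $\varepsilon^{-1/4+\gamma}$ queries for smooth losses. The same bounds hold for the number of rounds, even if the algorithm sees all derivatives at polynomially many points per round. For rounds, we prove that the exponents $1/2$ and $1/4$ are optimal. For smooth losses we also give a deterministic algorithm that makes $\tilde O(\varepsilon^{-1/3})$ queries in total in any fixed dimension.

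## 1 Introduction

Many conditions are known under which gradient methods minimize a non-convex loss $F$. Kale et al. (2022) unified several of them through *admissible potentials*. In the basic case, these are functions $\Phi\ge0$ with $\langle\nabla\Phi,\nabla F\rangle\ge F$. Such a potential certifies that gradient flow converges, and if its Hessian is bounded, it also certifies that GD converges at the usual convex rates. Convex losses have the potential $\|w-w^*\|^2/2$.

This paper asks how far those rates can be improved when the potential is all we are promised. The classical convex lower bounds apply, but they are polynomial in $1/\varepsilon$ only if the dimension grows polynomially with $1/\varepsilon$ (Nemirovski and Yudin, 1983). In fixed dimension, convex losses can be minimized with $O(\log(1/\varepsilon))$ queries (Levin, 1965; Newman, 1965), and star-convex losses with polylogarithmically many (Lee and Valiant, 2016). One might expect the same for every loss with a smooth potential.

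Existing lower bounds do not decide this. The negative example of Kale et al. (2022, Theorem 3) concerns GD alone, in growing dimension. The lower bounds for quasar-convex losses (Hinder et al., 2020) and PŁ losses (Yue et al., 2023) also use growing dimension. Polynomial lower bounds in fixed dimension are known for finding stationary points of general smooth functions (Vavasis, 1993; Bubeck and Mikulincer, 2020; Zhou et al., 2026; Ou et al., 2027), but they do not supply an admissible potential with bounded Hessian. We use the hidden-path idea from that line of work as one ingredient.

Our contributions are as follows.

- We construct losses in constant dimension, with an admissible potential of constant smoothness, on which every algorithm needs polynomially many queries. In particular, no method converges linearly on this class.
- We give algorithms whose numbers of rounds match the exponents of these lower bounds, for both Lipschitz and smooth losses.
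- For smooth losses and $T$ queries in total, we improve the $1/T$ rate of GD to $\tilde O(1/T^3)$ in every fixed dimension. By the lower bound, the exponent cannot be raised above $4$.

## 2 Setup

We minimize a continuously differentiable $F:\mathbb R^d\to[0,\infty)$ with $\min F=0$, starting from the origin.

**Definition 1 (Loss classes).** A twice differentiable $\Phi:\mathbb R^d\to[0,\infty)$ is a *$\rho$-smooth admissible potential* for $F$ if $\Phi(0)\le1$ and, for all $w$,
$$\|\nabla^2\Phi(w)\|\le\rho,\qquad \langle\nabla\Phi(w),\nabla F(w)\rangle\ge F(w).\tag{1}$$
The class $\mathcal F_1(d,\rho)$ consists of the 1-Lipschitz losses that have such a potential. The class $\mathcal F_2(d,\rho)$ consists of the losses with 1-Lipschitz gradient that have one.

This is the setting of Kale et al. (2022) with $g(z)=z$ and a constant bound in their Assumption 2. Their Theorem 4 gives GD the rate $O(1/\sqrt T)$ on $\mathcal F_1$ and $O(1/T)$ on $\mathcal F_2$.

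**Algorithms.** A query at $w$ returns $F(w)$ and $\nabla F(w)$. In the lower bound it returns all higher derivatives too. An algorithm works in *rounds*. In each round it submits a batch of queries, chosen using its random seed and the answers from earlier rounds. At the end it outputs a point $\hat w$. Sequential algorithms have batch size one. The algorithm knows $d$ and $\rho$. As with GD, it has no access to $\Phi$.

**Additional notation.** Norms are Euclidean or operator norms, and $B(w,r)$ is a closed ball. The notation $\tilde O$ hides powers of logarithms and constants depending on $d$ and $\rho$.

## 3 A Lower Bound in Constant Dimension

**Theorem 1 (Lower bound).** Let $k\in\{1,2\}$, $\gamma\in(0,1/4)$ and $p\ge0$. There are constants $d$, $\rho$ and $\varepsilon_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$. For every randomized algorithm that uses at most
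$$\varepsilon^{-\frac1{2k}+\gamma}$$
rounds of at most $\varepsilon^{-p}$ queries each, there is an infinitely differentiable $F\in\mathcal F_k(d,\rho)$ with $\Pr(F(\hat w)\le\varepsilon)\le1/10$.

Taking $p=0$ gives the lower bound for sequential algorithms. Neither $d$ nor $\rho$ depends on $\varepsilon$. The proof is in Appendix B.

### 3.1 The idea of the construction

Condition (1) says that $F$ decays at least like $e^{-t}$ along the gradient flow *of $\Phi$*. So a minimizer cannot be hidden behind a flat plateau. It can, however, be hidden behind a plateau that slopes in some other variable.

**Wells.** Let the flow of $\Phi$ pull a variable $y$ toward a center $\Gamma(x)$, and put $D=\|y-\Gamma(x)\|/r$. Let $\theta(x)$ be a phase that increases along the flow, more slowly than $\log D$ decreases. Then
$$\exp\big(S(\log D+\theta)-\theta\big)$$
decays exponentially for *every* nondecreasing $S$. We take $S$ to be a staircase with long steps. For most phases, the function is then independent of $\Gamma$ outside a well of radius $O(r)$, and we call the well *covered*.

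We use four wells with different phases, so that one is always covered. The centers are random and change $N$ times per unit of phase. To be inside all four wells, an algorithm must follow one of them from a place where it is visible. This takes $N$ rounds.

**Clocks.** Since $\Phi$ is bounded below, the phases must stop advancing somewhere. We hide that place at the end of a random path with $n$ segments. The flow along the path has speed about $1/n$, and the Hessian bound on $\Phi$ then requires $nN^2\lesssim1/r$. This alone gives a lower bound of $\min\{n,N\}\approx r^{-1/3}$.

**Levels.** To reach $Q\approx r^{-1/2}$, we stack copies of the construction. Clock $j+1$ can be seen only from inside the wells of level $j$, so each of its segments costs $N_j$ rounds. It can therefore be shorter, which lets its own wells move faster. The relations $n_{j+1}N_j=Q$ and $n_jN_j^2=Q^2$ give $N_j=Q^{1-2^{-j}}$. Finally, a well of radius $r$ can have depth about $r^k$ in $\mathcal F_k$, so $Q\approx\varepsilon^{-1/(2k)}$.

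## 4 Algorithms in Fixed Dimension

Low dimension still helps by a polynomial factor.

**Theorem 2 (Upper bounds).** Fix $d$ and $\rho$, and let $\varepsilon$ be sufficiently small.

(a) A deterministic algorithm finds $\hat w$ with $F(\hat w)\le\varepsilon$, for every $F\in\mathcal F_2(d,\rho)$, using $\tilde O(\varepsilon^{-1/3})$ queries in total.

(b) For $k\in\{1,2\}$, a randomized algorithm finds such a point with probability at least $0.9$, for every $F\in\mathcal F_k(d,\rho)$, using $\tilde O(\varepsilon^{-1/(2k)})$ rounds of at most $\varepsilon^{-41}$ queries each.

The exponent $41$ is not optimized. It is independent of $d$, unlike the exponent of a grid search.

Both algorithms apply cutting planes to the unknown *velocity* $\nabla\Phi(w)$. The flow of $\Phi$ stays within distance $r$ of its tangent line for time about $\sqrt r$. If we can optimize over balls of radius $r$, then trying a velocity for that long either decreases the loss or gives a cut separating the trial from $\nabla\Phi(w)$.

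Davis et al. (2022) used a descent-or-cut search to find Goldstein stationary points in low dimension. Our algorithms also use ball oracles (Carmon et al., 2020), a bisection similar to that of Hinder et al. (2020), and reweighted samples to evaluate a smoothed loss on a whole ball in one round (Bubeck et al., 2019; Carmon et al., 2023). The proof is in Appendix C.

Together, the two theorems determine the exponent for rounds.

**Corollary 1 (Optimal exponents).** Fix $p\ge41$. Let $T_k(\varepsilon;d,\rho)$ be the least number of rounds of at most $\varepsilon^{-p}$ queries that suffices to reach accuracy $\varepsilon$ with probability $0.9$ on $\mathcal F_k(d,\rho)$. Then
$$\sup_{d,\rho}\ \limsup_{\varepsilon\to0}\frac{\log T_k(\varepsilon;d,\rho)}{\log(1/\varepsilon)}=\frac1{2k},\qquad k=1,2.$$

## 5 Conclusion

A smooth admissible potential gives GD its convex rates, but it does not make high-accuracy optimization easy, even in constant dimension. Two questions remain open.

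- For the total number of queries on smooth losses, our bounds do not match. The worst-case exponent over fixed $d$ and $\rho$ lies between $1/4$ and $1/3$.
- The constants $d$ and $\rho$ in Theorem 1 grow as $\gamma\to0$. We have not determined the exponent for a given pair $(d,\rho)$.

## References

- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.
- S. Bubeck, D. Mikulincer. How to trap a gradient flow. COLT, 2020.
- Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.
- Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. FOCS, 2023.
- D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. NeurIPS, 2022.
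- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math., 1960.
- O. Hinder, A. Sidford, N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. COLT, 2020.
- S. Kale, J. D. Lee, C. De Sa, A. Sekhari, K. Sridharan. From gradient flow on population loss to learning with stochastic gradient descent. NeurIPS, 2022.
- J. C. H. Lee, P. Valiant. Optimizing star-convex functions. FOCS, 2016.
- A. Yu. Levin. On an algorithm for the minimization of convex functions. Soviet Math. Doklady, 1965.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- D. J. Newman. Location of the maximum on unimodal surfaces. J. ACM, 1965.
- W. Ou, A. Paudice, X. Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959, 2027.
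- S. Vavasis. Black-box complexity of local minimization. SIAM J. Optim., 1993.
- P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak-Łojasiewicz functions. COLT, 2023.
- H. Zhou, C. Liu, T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.

## Appendix A. Preliminaries

We use three standard facts.

- **(P1)** If $f\ge0$ has a $\beta$-Lipschitz gradient on $\mathbb R^d$, then $\|\nabla f\|^2\le2\beta f$.
- **(P2)** A half-space that does not contain the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960).
- **(P3)** If $v^*$ is the point of least norm in a closed convex set $\mathcal K$, then every $v\in\mathcal K$ satisfies $\langle v,v^*\rangle\ge\|v^*\|^2$. Hence $\|v-v^*\|^2\le\|v\|^2-\|v^*\|^2$.

Fix $C^\infty$ functions $\omega,\chi,\varphi:\mathbb R\to[0,1]$ as follows.

- $\omega$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$. Put $\kappa=1-\omega$.
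- $\chi$ equals $1$ on $[-0.6,0.6]$ and vanishes outside $[-0.9,0.9]$.
- $\varphi$ is even, vanishes outside $(-1,1)$, has $\varphi'<0$ on $(0,1)$, and satisfies $\varphi(t)+\varphi(1-t)=1$ on $[0,1]$.

The integer translates of $\varphi$ sum to $1$, we have $\varphi\ge1/2$ on $[-1/2,1/2]$, and $z\mapsto\varphi(\|z\|)$ is $C^\infty$.

## Appendix B. Proofs from Section 3

### B.1 Parameters

Choose an integer $J$ with $2^{-J}\le\gamma$, and a multiple $q$ of $2^J$ with $q\ge(2J+27)/\gamma$. Put
$$E=k(2q+13)+2J+1,\qquad \mu=\frac1{34q},$$
and choose an integer $m>q+pE$. These are constants.

Let $M$ be the largest integer with $M^{-E}>\varepsilon$, so that $\varepsilon=\Theta(M^{-E})$. In this appendix, $O(\cdot)$ and $o(\cdot)$ refer to $M\to\infty$. They are uniform over all points and all random choices, and $M$ is assumed large. Set
$$Q=M^q,\qquad \alpha=M^{-12}Q^{-2},\qquad r=\alpha/M,\qquad \Lambda=16\log Q,\qquad N_0=1.$$
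For $1\le j\le J$, set
$$n_j=Q^{2^{1-j}},\quad N_j=Q^{1-2^{-j}},\quad K_j=M^2N_j,\quad v_j=\frac1{M^5n_j},\quad R_j=M\alpha K_j.$$
Then
$$n_jN_{j-1}=Q,\qquad \alpha K_j^2/v_j=M^{-3}=:\delta.\tag{2}$$

Level $j$ has a clock variable $x_j\in\mathbb R^{1+m}$. It also has four wells $\sigma=(j,\sigma_1,\sigma_2)$, where $\sigma_1,\sigma_2\in\{0,1\}$, each with a variable $y_\sigma\in\mathbb R^m$. We write $w=(x,y)$ for all the variables together, so $d=J(5m+1)$.

### B.2 Clocks

Write $x_j=(s,z)\in\mathbb R\times\mathbb R^m$. Draw independent *knots* $\zeta_{j,i}$, $i\ge2$, uniformly from $B(0,M)\subset\mathbb R^m$, and define
$$\zeta_j(s)=\sum_{i\ge2}\varphi(s/M^2-i)\,\zeta_{j,i}.$$
This path vanishes for $s\le M^2$ and has norm at most $M$. Its derivatives of each positive order are $O(1/M)$.

Let $H_j=3n_jM^2$. Let $b_j$ be a smooth function that vanishes on $(-\infty,-2]$, with $0\le b_j'\le3$, $b_j'=3$ on $[-1,H_j]$, $b_j'=0$ on $[H_j+1,\infty)$, and higher derivatives $O(1)$. Define
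$$U_j=\sqrt{1+\|x_j\|^2}-b_j(s)\,\varphi(\|z-\zeta_j(s)\|),\qquad G_j=\frac{U_j+3H_j+9}{H_j}.$$
The *tube* is the set where $\|z-\zeta_j(s)\|\le1$. Its *end* is the part with $s>H_j$. Outside the tube, $G_j$ equals a fixed *background* function that does not depend on the knots.

**Lemma 1.** We have $G_j\ge0$ and $G_j(0)=O(1)$, and the derivatives of $G_j$ of each positive order are $O(1)$. Outside the end of the tube, $\|\nabla G_j\|\ge v_j$.

**Proof.** The first claims follow from $0\le b_j\le3H_j+9$. For the last, it suffices to show $\|\nabla U_j\|\ge1/(4M^2)$.

Outside the tube, $\|x_j\|\ge1$, so $\|\nabla U_j\|\ge1/\sqrt2$. Inside the tube, write $\varphi$ for $\varphi(\|z-\zeta_j(s)\|)$ and consider three cases.

- If $s\le-1$, then $\partial_sU_j\le s/\sqrt{2+s^2}\le-1/\sqrt3$.
- Let $-1\le s\le M^2$, so $\zeta_j(s)=0$. If $\varphi\ge1/2$, then $\partial_sU_j\le1-3/2$. Otherwise $\|z\|>1/2$, and the derivative in the direction $z/\|z\|$ is at least $\|z\|/\sqrt{2+M^4}\ge1/(4M^2)$.
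- Let $M^2\le s\le H_j$. The derivative along $(1,\zeta_j'(s))$ is $1+o(1)-3\varphi$. Its magnitude is at least $1/5$ unless $\varphi\in[1/4,1/2]$. In that range $|\varphi'|$ is bounded below and $b_j\ge3M^2$, so $\|\nabla_zU_j\|\ge1$. ∎

### B.3 Wells and the potential

Fix a well $\sigma$ of level $j$, and let $\lambda_j=\log_2\|\nabla G_j(x_j)\|^2$. The *scales* of $\sigma$ are the integers $l\equiv\sigma_1\pmod2$ with $2^l\ge v_j^2/2$. For each scale put $\chi_l=\chi(\lambda_j-l)$, extended by zero at critical points of $G_j$. These functions are smooth and have disjoint supports. On the support of $\chi_l$,
$$v_j/2\le\|\nabla G_j\|=\Theta(2^{l/2})=O(1).$$

For $c\in\mathbb Z^{2m+2}$, let $\varphi_{l,c}(x)$ be the product of $\varphi$ over the coordinates of the vector
$$\big(K_j2^{-l/2}x_j,\ K_jx_{j+1}\big)-c.\tag{3}$$
For $j=J$, omit $x_{j+1}$ and the corresponding coordinates of $c$, here and below. Draw *coefficients* $a_{\sigma,l,c}$ uniformly from the unit ball of $\mathbb R^m$, independently of each other and of the knots. The center of the well is
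$$\Gamma_\sigma(x)=\alpha\sum_l\chi_l\sum_c\varphi_{l,c}(x)\,a_{\sigma,l,c},\qquad \|\Gamma_\sigma\|\le\alpha.$$

Write $G=\sum_jG_j(x_j)$, and let $\Gamma_\sigma'$ denote the Jacobian. Define
$$Z_\sigma=\tfrac1M\Gamma_\sigma'\nabla G-\Gamma_\sigma,\qquad \kappa_\sigma=\kappa(\|y_\sigma\|/R_j),$$
$$u_\sigma=y_\sigma-\kappa_\sigma\Gamma_\sigma,\qquad D_\sigma=\|u_\sigma\|/r,\qquad D_0=\|y\|/(rQ^2).$$
Up to scaling, the potential is
$$\Phi_0(w)=\frac{1+G(x)}M+\frac{\|y\|^2}2+\sum_\sigma\kappa_\sigma\langle y_\sigma,Z_\sigma(x)\rangle.\tag{4}$$
We write $\mathcal Lf=\langle\nabla\Phi_0,\nabla f\rangle$, applied coordinatewise to vectors.

**Lemma 2.** The following hold.

(a) $\Phi_0\ge0$, $\Phi_0(0)=O(1/M)$, and $\|\nabla^2\Phi_0\|\le2$.

(b) $\nabla_{x_j}\Phi_0=\nabla G_j/M+e_j$ with $\|e_j\|=O(v_jM^{-5})$.

(c) If $D$ is $D_0$ or any $D_\sigma$, then $\mathcal L\log D=1+o(1)$ wherever $D\ge1$.

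**Proof.** Let $\partial^{a,b}$ denote $a$ derivatives in $x_j$ and $b$ derivatives in $x_{j+1}$. On the support of $\chi_l$, Lemma 1 gives $\partial^{a,0}\nabla G_j=O(2^{(1-a)l/2})$ and $\partial^{a,0}\chi_l=O(2^{-al/2})$. Hence $\partial^{a,b}\Gamma_\sigma=O(\alpha K_j^{a+b}2^{-al/2})$ there. In $\Gamma_\sigma'\nabla G$, the additional factor $2^{-l/2}$ from differentiating in $x_j$ is cancelled by $\nabla G_j$. Since $2^{-l/2}=O(1/v_j)$, we obtain everywhere
$$\partial^{a,b}\Gamma_\sigma=O(\alpha K_j^{a+b}v_j^{-a}),\qquad \partial^{a,b}Z_\sigma=O(\alpha K_j^{1+a+b}v_j^{-a}).\tag{5}$$

(a) The map $y_\sigma\mapsto\kappa_\sigma y_\sigma$ and its first two derivatives are $O(R_j)$, $O(1)$ and $O(1/R_j)$. By (2) and (5), each term of the last sum in (4) is $O(R_j\alpha K_j)=o(1/M)$. The $yy$, $xy$ and $xx$ blocks of its Hessian are, respectively,
$$O(\alpha K_j/R_j)=O(1/M),\qquad O(\delta),\qquad O(R_j\alpha K_j^3/v_j^2)=O(M\delta^2).$$
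Together with Lemma 1, this proves (a).

(b) Only the wells of levels $j$ and $j-1$ contribute to $e_j$. By (5), their contributions are $O(R_j\alpha K_j^2/v_j)$ and $O(R_{j-1}\alpha K_{j-1}^2)$. Thus
$$\|e_j\|=O(R_j\delta)=O(M\delta^2v_j/K_j)=O(v_jM^{-5}).$$

(c) Let $e=(e_1,\dots,e_J)$. The bound $\|e_j\|=O(R_j\delta)$ gives
$$\|\Gamma_\sigma'e\|=O\Big(\frac{\alpha K_j}{v_j}R_j\delta+\alpha K_jR_{j+1}\delta\Big)=O(M\alpha\delta^2)=o(r).$$
If $\|y_\sigma\|<R_j$, then $\mathcal Ly_\sigma=y_\sigma+Z_\sigma$ and $\mathcal L\Gamma_\sigma=\Gamma_\sigma'(\nabla G/M+e)$. Therefore
$$\mathcal Lu_\sigma=u_\sigma-\Gamma_\sigma'e=u_\sigma+o(r).$$

At every point, $\mathcal Ly_\sigma=y_\sigma+O(\alpha K_j)$. It follows that $\mathcal L\kappa_\sigma=O(1)$ and $\mathcal Lu_\sigma=u_\sigma+O(\alpha K_j)$. If $\|y_\sigma\|\ge R_j=M\alpha K_j$, this error is $o(\|u_\sigma\|)$.

In both cases, $\mathcal L\log D_\sigma=\langle u_\sigma,\mathcal Lu_\sigma\rangle/\|u_\sigma\|^2=1+o(1)$ when $\|u_\sigma\|\ge r$. The claim for $D_0$ follows from $\mathcal Ly=y+O(\alpha K_J)$ and $\alpha K_J/(rQ^2)\le M^3/Q=o(1)$. ∎

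### B.4 The loss

Define a smooth staircase by
$$S(t)=\Lambda\big(i+\omega(t-i\Lambda+1)\big)\qquad\text{for }t\in[i\Lambda,(i+1)\Lambda],\ i\in\mathbb Z.$$
It is nondecreasing, and it is constant on each interval $[i\Lambda+1,(i+1)\Lambda]$. The function $P(t)=S(t)-t$ satisfies $|P|\le\Lambda$ and $P'\ge-1$, and its derivatives are $O(\Lambda)$.

For a well $\sigma$ of level $j$, put
$$\theta_{\sigma,l}=\frac{\sigma_2\Lambda}2-\frac{MG_j}{4\cdot2^l},$$
$$f_\sigma=\omega(D_\sigma)\exp\Big(\mu\Big[\Lambda+\log D_\sigma+\sum_l\chi_l\,P(\log D_\sigma+\theta_{\sigma,l})\Big]\Big),$$
with $f_\sigma=0$ where $D_\sigma\le1$. For $j\ge1$, define a level loss and a gate using the four wells of level $j$:
$$f_j=\sum_\sigma f_\sigma,\qquad A_j=\prod_\sigma\kappa(D_\sigma-1).$$
Also let $f_0=\omega(D_0)D_0^\mu$ and $A_0=\kappa(D_0-1)$. With $\pi_j=\prod_{i<j}A_i$, set
$$F_0=\sum_{j=0}^JM^{-2j}\pi_jf_j,\qquad F=\frac{r^k}MF_0,\qquad \Phi=\frac{20}\mu\Phi_0.$$

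**Lemma 3.** For every choice of knots and coefficients, $F$ is $C^\infty$ and belongs to $\mathcal F_k(d,40/\mu)$. Moreover, $F(w)>\varepsilon$ whenever some $D_\sigma(w)\ge2$.

**Proof.** *Values.* Each $f_\sigma$ is smooth, because it vanishes where $D_\sigma\le1$. The same holds for $f_0$, and each factor of a gate is constant near the zeros of its $D$. We have $F\ge0$, with equality if $y_\sigma=\Gamma_\sigma(x)$ for all $\sigma$.

If one of the distances $D$ of level $j\ge0$ is at least $2$, then $f_j\ge1$. At the first such level, $\pi_j=1$. Hence
$$F\ge r^kM^{-2J-1}=M^{-E}>\varepsilon.$$

Where $D_0>3$, we have $F_0=f_0$. Where $D_0\le3$, we have $D_\sigma\le4Q^2$, and so
$$f_\sigma\le(4Q^2e^{2\Lambda})^\mu=(4Q^{34})^\mu\le4M.\tag{6}$$

*Derivatives.* By (5), the first two derivatives of $u_\sigma$ are $O(1)$ and $O(1/r)$. So, for $i=1,2$, the $i$-th derivatives of $\log D_\sigma$ are $O(r^{-i})$ where $D_\sigma\ge1$. The same bound holds for $\omega(D_\sigma)$, the gates and $f_0$. Since $M/v_j\le1/r$, it also holds for $\chi_l$, and for $\theta_{\sigma,l}$ on the support of $\chi_l$.

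By (6) and the weights $M^{-2j}$, it follows that $\|\nabla^iF_0\|=O((\Lambda/r)^i)$. Therefore $\|\nabla^kF\|=O(\Lambda^k/M)\le1$.

*Admissibility.* Consider a point with $D_\sigma\ge1$ in the support of $\chi_l$. Lemmas 1 and 2(b) give
$$\mathcal L\chi_l=O(1/M),\qquad \vartheta:=-\mathcal L\theta_{\sigma,l}=(1+o(1))\frac{\|\nabla G_j\|^2}{4\cdot2^l}\in\Big[\frac18,\frac12\Big].$$
Applying $\mathcal L$ to the square bracket in $f_\sigma$ gives
$$(1+\chi_lP')(\mathcal L\log D_\sigma-\vartheta)+\vartheta+P\,\mathcal L\chi_l\ \ge\ \frac18-O(\Lambda/M)\ \ge\ \frac1{10}.$$
Here both factors in the first product are nonnegative, by $P'\ge-1$ and Lemma 2(c). Outside the supports of the $\chi_l$, the result is $1+o(1)$. Also $\mathcal L\omega(D_\sigma)\ge0$. The same reasoning applies to $f_0$, so $\mathcal Lf_j\ge\mu f_j/10$ for all $j\ge0$.

By Lemma 2(c), $\mathcal LA_i=O(1)$. It vanishes unless a distance of level $i$ lies in $[2,3]$, in which case $f_i\ge1$. Thus $|\mathcal LA_i|=O(f_i)$. By (6), the terms of $\mathcal LF_0$ in which $A_i$ is differentiated have total magnitude $O(M^{-2i-1}\pi_if_i)$. Summing over $i$,
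$$\mathcal LF_0\ge\big(\mu/10-O(1/M)\big)F_0\ge\mu F_0/20.$$
This is the second inequality in (1). Lemma 2(a) gives the other requirements on $\Phi$. ∎

Call $x_j$ *$\sigma$-covered at scale $l$* if $l$ is a scale of $\sigma$ and
$$|\lambda_j-l|<0.6,\qquad \theta_{\sigma,l}\bmod\Lambda\in(\Lambda/8,\,7\Lambda/8).$$
This is an open condition, and it holds for at most one $l$.

**Lemma 4.** The following hold.

(a) If $x_j$ is $\sigma$-covered and $D_\sigma(w)>3$, then near $w$ we have $A_j=0$, and $f_\sigma$ is unchanged when $D_\sigma$ is replaced by $\max\{3,\|y_\sigma\|/r\}$.

(b) If $x_j$ is not in the end of the tube, there are a well $\sigma$ of level $j$ and a scale $l$ such that every point within distance $2^{l/2}M^{-3/2}$ of $x_j$ is $\sigma$-covered at scale $l$.

**Proof.** (a) The claim about $A_j$ is immediate. If $\|y_\sigma\|\ge2R_j$, the two distances are equal. Otherwise both lie in $[3,Q^2]$, because $(2R_j+\alpha)/r\le3M^4Q\le Q^2$. Their logarithms then lie in $[0,\Lambda/8]$. Since $\chi_l=1$, the square bracket in $f_\sigma$ equals $\Lambda+S(\log D_\sigma+\theta_{\sigma,l})-\theta_{\sigma,l}$. The function $S$ is constant on $\theta_{\sigma,l}+[0,\Lambda/8]$, which proves the claim.

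(b) Let $l$ be an integer nearest to $\lambda_j$. By Lemma 1, it is a scale for one choice of $\sigma_1$. Choose $\sigma_2$ so that $\theta_{\sigma,l}\bmod\Lambda\in[\Lambda/4,3\Lambda/4]$. Within the stated distance, $\lambda_j$ changes by $O(M^{-3/2})$ and $\theta_{\sigma,l}$ changes by $O(M^{-1/2})$. ∎

### B.5 Proof of Theorem 1

Our choices give $q(1-2^{-J})/E\ge\frac1{2k}-\frac{3\gamma}4$. So, counting the output as a query in one additional round, the algorithm uses at most $N_J\le Q$ rounds. It makes $O(M^{q+pE})$ queries in total. Fix its random seed. We run it against a *reference oracle* that reads only some of the knots and coefficients.

We need some terminology. A coefficient $a_{\sigma,l,c}$ is *active* at $w$ if $|\lambda_j-l|\le0.9$ and the vector (3) has sup norm at most $1$. Near $w$, the center $\Gamma_\sigma$ depends only on active coefficients. The *leading* coefficient at scale $l$ is the one for which (3) has sup norm at most $1/2$, with ties broken by a fixed rule. Its weight $\varphi_{l,c}$ is at least $2^{-2m-2}$.

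Let $\iota(s)$ be an integer nearest to $s/M^2$, again with a fixed tie rule. Near $(s,z)$, the function $G_j$ depends only on knots of index at most $\iota(s)+1$. Put
$$I_j(t)=1+2\lceil t/N_{j-1}\rceil.$$

**The reference oracle.** Given a query $w$ in round $t$, the oracle computes $f_0$ and $A_0$ near $w$. It then processes the levels $j=1,\dots,J$ in order.

1. Write $x_j=(s,z)$. If $\iota(s)<I_j(t)$, use the true $G_j$ near $x_j$. Otherwise use the background function.
2. With this version of $G_j$, examine each well $\sigma$ of level $j$.
   - The query is *$\sigma$-blocked* if $x_j$ is $\sigma$-covered at some scale $l$, and the leading coefficient at that scale was not revealed in an earlier round. In this case, compute $f_\sigma$ using the replacement in Lemma 4(a).
   - Otherwise the query is *$\sigma$-open*. Reveal the active coefficients of $\sigma$, and compute $D_\sigma$ and $f_\sigma$ from their definitions.
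3. If the query is blocked for some well, set $A_j=0$ and stop. Otherwise compute $A_j$ and continue.

The oracle returns all derivatives at $w$ of the resulting expression for $F$. Through round $t$, it reads only revealed coefficients and knots $\zeta_{j,i}$ with $i\le I_j(t)$.

**Lucky queries.** Call a query of round $t$ *lucky* if either of the following holds.

- For some $j$, the point $x_j=(s,z)$ satisfies $\iota(s)>I_j(t-1)$ and $\|z-\zeta_j(s)\|\le2$.
- The query is $\sigma$-blocked at scale $l$, and $\|y_\sigma-\alpha\sum_c\varphi_{l,c}(x)a_{\sigma,l,c}\|\le3r$.

Given everything read before round $t$, the query is fixed and the unread variables are still independent and uniform.

In the first event, the knot $\zeta_{j,\iota(s)}$ is unread and has weight at least $1/2$. Conditioning on all other knots bounds the probability by $(4/M)^m$.

For the second event, condition also on all knots. This determines whether the query is blocked, and at which scale. If it is blocked, its leading coefficient is unread. Conditioning on all other coefficients bounds the probability by $(3\cdot2^{2m+2}r/\alpha)^m=O(M^{-m})$.

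Since $m>q+pE$, a union bound shows that with probability $1-o(1)$ no query is lucky.

**Lemma 5.** Suppose no query is lucky. If a query $w$ of round $t$ reaches level $j$, then:

(i) The version of $G_j$ used agrees with the true one near $x_j$, and $x_j$ is not in the end of the tube.

(ii) The computed $f_j$ and $A_j$ agree with the true ones near $w$.

(iii) If $w$ is open for all four wells of level $j$, there is a query $w'$ in a round $t'\le t-N_j$. For $j<J$, it can be chosen so that $\|x'_{j+1}-x_{j+1}\|=O(M^{-2})$.

**Proof.** We use induction on $j$, treating all queries at once.

(i) Outside the tube both versions of $G_j$ agree, so suppose $x_j=(s,z)$ is in the tube. We claim that $\iota(s)<I_j(t)$.

For $j=1$, the query is not lucky, so $\iota(s)\le I_1(t-1)<I_1(t)$. For $j>1$, part (iii) at level $j-1$ gives a query in a round $t'\le t-N_{j-1}$ whose clock variable $x_j'=(s',z')$ is within $o(1)$ of $x_j$. It satisfies $\|z'-\zeta_j(s')\|\le2$ and is not lucky. Therefore
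$$\iota(s)\le\iota(s')+1\le I_j(t')+1\le I_j(t)-1.$$
This proves the claim, so the oracle uses the true $G_j$. Since $t\le Q$, equation (2) gives $\iota(s)\le2n_j$. Hence $s\le H_j$.

(ii) By (i), open wells are computed correctly. Suppose the query is $\sigma$-blocked. If $D_\sigma\le3$, then $\|y_\sigma\|\le\alpha+3r<R_j$, so $\|y_\sigma-\Gamma_\sigma\|\le3r$. Since $\chi_l=1$, the query would be lucky. Thus $D_\sigma>3$, and Lemma 4(a) applies.

(iii) By (i), we can take $\sigma$ and $l$ from Lemma 4(b). The query is $\sigma$-covered and $\sigma$-open. So its leading coefficient was revealed by a $\sigma$-open query in an earlier round. That coefficient is active at both queries. By (3), the queries differ by $O(2^{l/2}/K_j)$ in $x_j$ and by $O(1/K_j)$ in $x_{j+1}$.

We can repeat this argument as long as the earlier query is $\sigma$-covered at scale $l$. After at most $N_j$ repetitions, $x_j$ has moved by
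$$O(2^{l/2}N_j/K_j)=O(2^{l/2}M^{-2}),$$
so Lemma 4(b) guarantees that it is. After $N_j$ repetitions we have gone back at least $N_j$ rounds, and $x_{j+1}$ has moved by $O(M^{-2})$. ∎

Suppose no query is lucky. By Lemma 5(ii), every reference answer is the true answer, so the reference run coincides with the true run.

By Lemma 5(iii), a query that passes all $J$ levels without being blocked must occur after round $N_J$. The output $\hat w$ is therefore $\sigma$-blocked for some $\sigma$. As in the proof of (ii), $D_\sigma(\hat w)>3$, and Lemma 3 gives $F(\hat w)>\varepsilon$.

Thus, for every seed, the algorithm succeeds on the random instance with probability $o(1)$, uniformly in the seed. Averaging over the seed yields a fixed instance on which it succeeds with probability at most $1/10$. By Lemma 3, this proves Theorem 1 with $d=J(5m+1)$ and $\rho=1360q$. ∎

## Appendix C. Proofs from Section 4

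### C.1 Descent with a ball oracle

Fix $d$ and a constant $C$, and let the target accuracy $a$ tend to $0$. Suppose that $g,\Psi:\mathbb R^d\to[0,\infty)$ satisfy the following conditions.

- $g(0)\le C$, $\Psi(0)\le C$, and $\|\nabla^2\Psi\|\le C$.
- $\nabla g$ is $a^{-2}$-Lipschitz.
- $\langle\nabla\Psi,\nabla g\rangle\ge g$ wherever $g\ge a/2$.

Let $a^2\le r\le\sqrt a$, and put
$$L=\log(1/a),\qquad \tau=\sqrt r/L,\qquad \xi=a^{20}.$$
A *ball call* with center $c$ and weight $h$ returns a point $y\in B(c,r)$ that minimizes $g(y)+\frac h2\|y-c\|^2$ over the ball up to error $\xi$. It also returns a number $\hat g$ with $|\hat g-g(y)|\le\xi$.

**Lemma 6.** For small $a$, a deterministic algorithm finds a point with $g\le a$ using $\tilde O(r^{-1/2})$ ball calls. Every call has $h\ge a\tau/r^2$, and its center is within $O(\tau)$ of a point where $g\le C$.

**Proof.** We maintain a pair $(w,\ell)$ with $g(w)\le\ell$, starting from $(0,C)$. While $\ell>a$, put
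$$\Delta=\ell\tau/10,\qquad h=16\Delta/r^2=O(a^{-4}).$$
Each step finds a point $w^+$ with $g(w^+)\le\ell-\Delta$ and replaces $\ell$ by $\ell-\Delta$. There are $O(L/\tau)$ steps.

We also maintain $\Psi(w)\le C+1$, as verified at the end. By (P1), the vector $V=\nabla\Psi(w)$ is then $O(1)$.

*Trying a velocity.* Let $\|v\|=O(1)$. We show that $O(L)$ ball calls give one of two outcomes:

- a point $w^+$ with $g(w^+)\le\ell-\Delta$, within distance $r$ of $w-tv$ for some $t\in[0,\tau]$; or
- a half-space that contains $B(V,r)$ and excludes $v$.

A call with center $c_t=w-tv$ returns $(y_t,\hat g_t)$. If any call has $\hat g_t+\xi\le\ell-\Delta$, return $y_t$. Assume this never happens.

Put $m_t=\hat g_t+\frac h2\|y_t-c_t\|^2$, which is within $2\xi$ of the minimum over the ball. Call $t$ *low* if
$$m_t\le\ell+2\xi-2t\Delta/\tau.$$
Then $0$ is low, since $g(w)\le\ell$. The time $\tau$ is not low, since $m_\tau>\ell-\Delta-\xi$ and $3\xi<\Delta$. Bisection therefore finds a low $t$ and a non-low $t+s$ with $s\in[a^{10},2a^{10}]$.

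Write $y=y_t$ and $n=h(c_t-y)$. Since $t$ is low, $\frac h2\|y-c_t\|^2\le\Delta+3\xi\le2\Delta$. Consequently
$$\|y-c_t\|\le r/2,\qquad \|n\|\le8\Delta/r.$$
In particular, $y\in B(c_{t+s},r)$. Using $y$ as a candidate for that ball gives
$$-2s\Delta/\tau<m_{t+s}-m_t\le3\xi-s\langle n,v\rangle+\tfrac12hs^2\|v\|^2.$$
Hence $\langle n,v\rangle\le\ell/5+O(a^6)<\ell/2$.

The objective of the call at $c_t$ has an $O(a^{-4})$-Lipschitz gradient, which equals $\nabla g(y)-n$ at $y$. A step of length $a^{12}$ against this gradient stays in the ball, so it improves the objective by at most $\xi$. It follows that $\|\nabla g(y)-n\|=O(a^8)$.

We also have $g(y)\ge\ell-2\Delta\ge a/2$ and $\|y-w\|=O(\tau)$. Therefore
$$\langle n,V\rangle\ge\langle\nabla g(y),\nabla\Psi(y)\rangle-O(a^8)-O(\tau\|n\|)\ge\ell-2\Delta-O(a^8)-O(\ell\tau^2/r).$$
The right side is $(1-o(1))\ell$, since $\tau^2/r=L^{-2}$. As $r\|n\|\le8\Delta=o(\ell)$, the half-space $\{u:\langle n,u\rangle\ge\ell/2\}$ contains $B(V,r)$ and excludes $v$.

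*Choosing velocities.* We try short velocities first, to keep $\Psi$ from growing. Let $\mathcal K$ be the intersection of the half-spaces found in the current step, initially $\mathbb R^d$. Let $v^*$ be its point of least norm, so $\|v^*\|\le\|V\|$. Put $\nu=L^{-4}$.

In phase $i=1,2,\dots$, repeatedly try the centroid of $\mathcal K\cap B(0,i\nu)$. End the phase after $C'L$ failures, or if this set has zero volume. Here $C'$ is a sufficiently large constant depending on $d$ and $C$.

Suppose $\|v^*\|\le(i-1)\nu$. Since $\mathcal K$ contains both $v^*$ and $B(V,r)$, the set $\mathcal K\cap B(0,i\nu)$ contains a ball of radius $\Omega(\nu r)$. By (P2), this is impossible at the end of phase $i$. So every completed phase $i$ ends with $\|v^*\|>(i-1)\nu$.

It follows that a trial succeeds within $O(1/\nu)$ phases. Moreover, every trial satisfies $\|v\|\le\|v^*\|+2\nu=O(1)$. At the time of a trial, both $v$ and $V$ lie in $\mathcal K$, so (P3) gives
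$$\langle V,v\rangle\ge\langle V,v^*\rangle-\|V\|\,\|v-v^*\|\ge-O(\sqrt\nu).$$

*The potential stays bounded.* A successful trial has $w^+=w-tv+O(r)$. Hence
$$\Psi(w^+)\le\Psi(w)+O(\tau\sqrt\nu+r+\tau^2).$$
Over $O(L/\tau)$ steps, the total increase is $O(1/L+L^2\sqrt r)=o(1)$. This proves the invariant by induction.

Each step uses $O(L^6)$ calls, so the total is $O(L^7/\tau)=\tilde O(r^{-1/2})$. ∎

### C.2 Proof of Theorem 2

By (1) and (P1), $F(0)\le\sqrt{2\rho}\,\|\nabla F(0)\|$. Thus $F(0)\le\sqrt{2\rho}$ on $\mathcal F_1$. On $\mathcal F_2$, applying (P1) to $F$ gives $F(0)\le4\rho$.

**(a)** Apply Lemma 6 with $g=F$, $\Psi=\Phi$, $a=\varepsilon$ and $r=\varepsilon^{2/3}/L$. Every weight satisfies
$$h\ge a\tau/r^2=\sqrt L\ge2.$$
The objective of each ball call is therefore $(h-1)$-strongly convex and $(h+1)$-smooth, with condition number at most $3$. Projected gradient descent implements the call with $O(L)$ queries. The total is $\tilde O(r^{-1/2})=\tilde O(\varepsilon^{-1/3})$.

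**(b)** Let $f=F^{1/k}$. This function is 1-Lipschitz, by (P1) when $k=2$. It satisfies $\langle2\nabla\Phi,\nabla f\rangle\ge f$ almost everywhere.

Put $a=\varepsilon^{1/k}/2$ and $r=a/L$. Fix a smooth probability density $\psi$ supported in the unit ball. Let $\psi_r=r^{-d}\psi(\cdot/r)$ and $g=f*\psi_r$. Then $|g-f|\le r$, and $\nabla g$ is $O(1/r)$-Lipschitz. Since $\nabla\Phi$ changes by at most $\rho r$ over distance $r$,
$$\langle4\nabla\Phi,\nabla g\rangle\ge2g-4\rho r\ge g\qquad\text{wherever }g\ge a/2.$$
Lemma 6 therefore applies with $\Psi=4\Phi$. Its output satisfies $f\le a+r\le\varepsilon^{1/k}$, and so $F\le\varepsilon$.

It remains to implement a ball call with center $c$ in one round. Query $n$ independent uniform points $X_1,\dots,X_n$ of $B(c,2r)$. For $y\in B(c,r)$, define
$$\hat g(y)=\frac{\operatorname{vol}B(c,2r)}n\sum_{i=1}^nf(X_i)\,\psi_r(y-X_i).$$
This is an unbiased estimate of $g(y)$. By the last claim of Lemma 6, $f=O(1)$ on $B(c,2r)$. So $\hat g$ is an average of independent terms that are $O(1)$ in size and $O(1/r)$-Lipschitz in $y$.

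Apply Hoeffding's inequality on a net whose mesh is a small constant times $r\xi$. For $n=O(\xi^{-2}L)$, it gives
$$\sup_{y\in B(c,r)}|\hat g(y)-g(y)|\le\xi/2$$
with probability at least $1-a^2$. On this event, minimizing $\hat g(y)+\frac h2\|y-c\|^2$ over the ball implements the call without further queries.

For small $\varepsilon$, we have $n=O(a^{-40}L)\le\varepsilon^{-41}$. There are $\tilde O(r^{-1/2})=\tilde O(\varepsilon^{-1/(2k)})$ calls. By a union bound, all of them are correct with probability at least $0.9$. ∎
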